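# Posterior Concentration for the Spike-and-Slab LASSO from a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ročková and George (2018) showed that, in Gaussian linear regression with $p>n$ and known variance, the posterior under the separable Spike-and-Slab LASSO prior is effectively sparse and concentrates at near-minimax rates, subject to compatibility conditions on the design. We give a short, self-contained proof of this result. The prior odds of the spike are of order $p^a$ with $a>1$, the spike penalty is at least of order $p^2$, and the slab penalty lies between $\sqrt n/p$ and $4\sqrt{n\log p}$. The size of the signal is unrestricted. One exponential moment bound, which reduces to univariate integrals, shows that a posterior draw obeys a LASSO-type basic inequality. The dimensionality bound, with its original constant, and the prediction, $\ell_1$ and $\ell_2$ rates then follow by deterministic calculations. No tests or sums over models are needed.

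**Keywords:** Basic inequality; Compatibility; High-dimensional regression; Posterior concentration; Spike-and-slab.

## 1 Introduction

Suppose that a response vector $Y\in\mathbb R^n$ follows the linear model

$$Y=X\beta_0+\varepsilon,\qquad \varepsilon\sim N_n(0,I_n),\tag{1.1}$$

where $X$ is a fixed $n\times p$ matrix with $p>n$ and columns satisfying $\|X_j\|^2\le n$. The unknown vector $\beta_0$ has support $S_0$ of size $q\ge1$. The Spike-and-Slab LASSO (SSL) of Ročková and George (2018), henceforth RG, gives each coefficient a mixture of two Laplace priors. Their posterior concentration result has two parts. The posterior does not greatly overshoot the true dimension (their Theorem 7), and it concentrates around $\beta_0$ in three losses (their Theorem 8). We reprove both parts. RG's separate results on the global mode are not treated here.

The proof of RG adapts that of Castillo, Schmidt-Hieber and van der Vaart (2015) for point-mass spikes, and these two are the closest earlier arguments. Each bounds the normalizing constant and computes a fractional moment of the likelihood ratio. It then splits the prior over supports and sums the pieces, using a recursion for the prior on dimension. A second posterior integration of the same kind gives the rates.

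Other approaches work under different hypotheses. Song and Liang (2017) and Jiang and Sun (2019) construct tests and require a lower bound on the prior density near the true coefficients. For a Laplace slab, this ties the penalty to the signal size. Martin, Mess and Walker (2017) use a tempered likelihood and a data-dependent prior. Li, Golub and Lu (2026) obtain contraction of variational approximations by a union bound over supports, assuming a point-mass spike, a Gaussian slab, bounded signals and inclusion probability $p^{-a}$ with $a>11$.

Our argument starts from the negative log-likelihood ratio $L$ and its positive part $L_+=\max(L,0)$. Since

$$e^{L_+}e^{-L}\le 1+e^{-L},\tag{1.2}$$

and the right side has expectation 2, weighting the posterior by $e^{L_+}$ removes the likelihood from its numerator. The remaining integral is taken against the prior and factorizes over coordinates. Moreover, $L_+\ge tL$ for every $t\in[0,1]$. One part of $L_+$ can therefore absorb the shrinkage bias of the slab, while another controls the fit. As a result, the supports, the prior on dimension, the fractional moment and the second integration all drop out of the proof.

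Several ingredients are borrowed. From Castillo et al. (2015) we take the use of Jensen's inequality for the normalizing constant, the recentering of the slab at $\beta_0$, and the idea of spending a fraction of the likelihood proportional to the slab penalty. Averaging out a likelihood ratio is classical (Ghosal, Ghosh and van der Vaart, 2000). Exponential moment bounds for posterior draws belong to the information-theoretic and PAC-Bayesian literature (Zhang, 2006; Catoni, 2007; Blanchard and Fleuret, 2007). The deterministic steps are standard LASSO calculations (Bühlmann and van de Geer, 2011). Dalalyan, Grappin and Paris (2018) carried such calculations over to tempered posteriors under a single Laplace prior. Our contribution is the combination of (1.2) with a coordinatewise weight, which delivers all the conclusions together.

Section 2 describes the prior, Section 3 states the results, and Section 4 discusses them. Appendix A contains the complete proof. Appendix B compares our statements with those of RG.

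## 2 The Separable SSL Prior

We write $|u|$, $\|u\|$ and $\|u\|_0$ for the $\ell_1$ norm, the Euclidean norm and the number of nonzero entries of a vector $u$. For a set $S$, $|S|$ is its cardinality. Let $\psi_\lambda(x)=(\lambda/2)e^{-\lambda|x|}$. Under the separable SSL prior $\Pi$, the coordinates of $\beta$ are independent with density

$$\pi(x)=\theta\,\psi_{\lambda_1}(x)+(1-\theta)\,\psi_{\lambda_0}(x).$$

Put $\bar\lambda=2\sqrt{n\log p}$. For fixed constants $a>1$ and $A\ge1$, we assume

$$\frac{p^a}{A}\le\frac{1-\theta}{\theta}\le Ap^a,\qquad \lambda_0\ge\frac{p^2}{A},\qquad \frac{\sqrt n}{p}\le\lambda_1\le2\bar\lambda.\tag{2.1}$$

This includes the range of RG, who take $a\ge2$ and $\lambda_0$ at least of order $p^d$ with $d\ge2$.

For large $p$, the two weighted components of $\pi$ cross at $\pm\delta$, where

$$\delta=\frac1{\lambda_0-\lambda_1}\log\frac{(1-\theta)\lambda_0}{\theta\lambda_1}>0.$$

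The slab component is the larger one when $|x|>\delta$. As in Ročková (2018) and RG, sparsity is measured by the *generalized dimension* $|\gamma(\beta)|$, where $\gamma(\beta)=\{j:|\beta_j|>\delta\}$.

## 3 Posterior Concentration

### 3.1 Generalized Dimensionality

The compatibility number of the true model is

$$\tilde\phi(S_0)=\inf\left\{\frac{\sqrt q\,\|Xu\|}{\sqrt n\,|u_{S_0}|}:\ |u_{S_0^c}|\le5|u_{S_0}|,\ u_{S_0}\ne0\right\}.$$

Fix $M>2$ and set

$$\kappa=\frac{4\lambda_1}{\bar\lambda\,\tilde\phi(S_0)^2},\qquad K=\frac{M}{a-1}(1+\kappa),\qquad \alpha_p=30\,p^{-(M-2)/2}+2\,p^{-1/20}.$$

Note that $\alpha_p\to0$. A bound with a vanishing design constant in its denominator is read as $+\infty$. In particular, all bounds below are infinite when $\tilde\phi(S_0)=0$.

**Theorem 1.** *Assume (1.1) and (2.1), and let $M>2$. There is a $p_0$, depending only on $(a,A,M)$, such that for all $p\ge p_0$ and all $\beta_0\ne0$,*

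$$\mathbb E_{\beta_0}\Pi\big(|\gamma(\beta)|>q(1+K)\mid Y\big)\le\alpha_p.$$

### 3.2 Rates of Recovery

With $m=q(2+K)$, define the sparse compatibility number and the smallest sparse singular value by

$$\phi_1=\inf_{0<\|u\|_0\le m}\frac{\sqrt m\,\|Xu\|}{\sqrt n\,|u|},\qquad \phi_2=\inf_{0<\|u\|_0\le m}\frac{\|Xu\|}{\sqrt n\,\|u\|}.\tag{3.1}$$

**Theorem 2.** *Under the assumptions of Theorem 1, let $C=22\sqrt a$ and let $B$ be the set of vectors $\beta$ satisfying all three inequalities*

$$\|X(\beta-\beta_0)\|\le\frac{C}{\phi_1}\sqrt{q(1+K)\log p},$$

$$|\beta-\beta_0|\le\frac{C\,q(1+K)}{\phi_1^2}\sqrt{\frac{\log p}{n}},$$

$$\|\beta-\beta_0\|\le\frac{C}{\phi_1\phi_2}\sqrt{\frac{q(1+K)\log p}{n}}.$$

*Then $\mathbb E_{\beta_0}\Pi(B^c\mid Y)\le\alpha_p$ for all $p\ge p_0$ and all $\beta_0\neq0$.*

The constant $K$ is exactly that of RG. The numbers in (3.1) are at least as large as their counterparts in RG (see Appendix B). Thus Theorems 1 and 2 imply their Theorems 7 and 8, uniformly in $\beta_0$.

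## 4 Discussion

The proof treats a posterior draw much like a penalized estimator. Lemma A.2 shows that, with high probability, the draw has a small value of a criterion that combines $L_+$, an $\ell_1$ penalty and a penalty on generalized dimension. After that, the posterior plays no further role.

The noise distribution enters only through $\mathbb E_{\beta_0}e^{-L}\le1$ and a tail bound for $X_j'\varepsilon$. Both hold whenever $\mathbb Ee^{u'\varepsilon}\le e^{\|u\|^2/2}$ for all $u\in\mathbb R^n$. The theorems therefore remain valid for such errors, with the posterior still computed from the Gaussian likelihood. The factorization does require $\theta$ to be nonrandom, and we make no claim about the non-separable prior.

## A Proofs of Section 3

We may assume $\tilde\phi(S_0)>0$. Write $\Theta=\beta-\beta_0$, $r=\|X\Theta\|$ and

$$L(\beta)=\tfrac12r^2-\varepsilon'X\Theta,\qquad Z=\int e^{-L}\,d\Pi,\qquad b=\log\frac1{180\,p\,\theta}.$$

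Then $d\Pi(\beta\mid Y)=Z^{-1}e^{-L(\beta)}d\Pi(\beta)$, and $\mathbb E_{\beta_0}e^{-L(\beta)}=1$ for each $\beta$.

All order terms below depend only on $(a,A,M)$. By (2.1), $\delta=O(\lambda_0^{-1}\log\lambda_0)=O(p^{-2}\log p)$ and $b=(a-1+o(1))\log p$. Also $p\theta\to0$ and $np/\lambda_0^2\to0$. Since $\bar\lambda\le2\sqrt{p\log p}$, we may take $p\ge3$ so large that

$$p\,\delta\,\bar\lambda\le\tfrac12,\qquad (1-\theta)^pe^{-np/\lambda_0^2}\ge\tfrac12,\qquad 0<b\le a\log p.\tag{A.1}$$

The first lemma is a variant of Lemma 2 of Castillo et al. (2015).

**Lemma A.1.** *Under (2.1) and (A.1), for every value of $\varepsilon$,*

$$Z\ge\frac12\Big(\frac{\theta}{ep}\Big)^qe^{-\lambda_1|\beta_0|}.$$

*Proof.* For coordinates in $S_0$ and outside $S_0$, respectively, use

$$\pi(\beta_{0j}+x)\ge\frac\theta p\,e^{-\lambda_1|\beta_{0j}|}\,\psi_{p\lambda_1}(x),\qquad \pi(x)\ge(1-\theta)\psi_{\lambda_0}(x).$$

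Let $\nu$ be the law of $\beta$ under which the $\Theta_j$ are independent, with density $\psi_{p\lambda_1}$ on $S_0$ and $\psi_{\lambda_0}$ elsewhere. These bounds and Jensen's inequality give

$$Z\ge(1-\theta)^p(\theta/p)^q\,e^{-\lambda_1|\beta_0|}\exp\Big(-\int L\,d\nu\Big).$$

The density $\psi_\lambda$ has mean zero and variance $2/\lambda^2$. Hence

$$\int L\,d\nu\le\frac{nq}{(p\lambda_1)^2}+\frac{np}{\lambda_0^2}\le q+\frac{np}{\lambda_0^2},$$

and (A.1) finishes the proof. ∎

The second lemma is the only posterior calculation we need. Its numerical constants are chosen to reproduce RG's value of $K$.

**Lemma A.2.** *Define*

$$Q(\beta)=L_+(\beta)+\lambda_1\Big(|\beta|-|\beta_0|-\frac{|\Theta|}{90}\Big)+b\,|\gamma(\beta)|.$$

*Under (1.1), (2.1) and (A.1),*

$$\mathbb E_{\beta_0}\int e^{Q(\beta)}\,d\Pi(\beta\mid Y)\le30\,(ep/\theta)^q.$$

*Proof.* By Lemma A.1, inequality (1.2) and Tonelli's theorem, the left side is at most

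$$4\,(ep/\theta)^q\prod_{j=1}^p\int\exp\Big(\lambda_1|x|-\frac{\lambda_1|x-\beta_{0j}|}{90}+b\,\mathbf 1\{|x|>\delta\}\Big)\pi(x)\,dx.$$

In each integral, the region $|x|\le\delta$ contributes at most $e^{\lambda_1\delta}$. For $|x|>\delta$ we have $\pi(x)\le\theta\lambda_1e^{-\lambda_1|x|}$, so this region contributes at most

$$\theta e^b\int\lambda_1e^{-\lambda_1|x-\beta_{0j}|/90}\,dx=180\,\theta e^b=\frac1p.$$

The product is thus at most $(e^{\lambda_1\delta}+1/p)^p\le e^{p\lambda_1\delta+1}\le e^2$, and $4e^2<30$. ∎

### A.1 Proof of Theorem 1

Generate $Y$ from (1.1) and then draw $\beta$ from the posterior. With joint probability at least $1-\alpha_p$,

$$Q(\beta)\le q\log\frac{ep}{\theta}+\frac{M-2}{2}\log p\qquad\text{and}\qquad\|X'\varepsilon\|_\infty\le\frac{29}{40}\bar\lambda.\tag{A.2}$$

Indeed, by Lemma A.2 and Markov's inequality, the first bound fails with probability at most $30p^{-(M-2)/2}$. By the Gaussian tail bound, the second fails with probability at most $2p\cdot p^{-841/800}\le2p^{-1/20}$. The rest of the proof is deterministic and assumes (A.2).

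Set $t=4\lambda_1/(9\bar\lambda)$. Since $t\le8/9$, we have $L_+\ge L_+/9+tL$. The noise bound and the triangle inequality give, respectively,

$$tL\ge\lambda_1\Big(\frac{2r^2}{9\bar\lambda}-\frac{29}{90}|\Theta|\Big),\qquad |\beta|-|\beta_0|\ge|\Theta_{S_0^c}|-|\Theta_{S_0}|.$$

Substituting into the definition of $Q$ yields

$$Q\ge\frac{L_+}{9}+b|\gamma(\beta)|+\lambda_1\Big[\frac{2r^2}{9\bar\lambda}-\frac43|\Theta_{S_0}|+\frac23|\Theta_{S_0^c}|\Big].$$

The bracket is nonnegative unless $|\Theta_{S_0^c}|<2|\Theta_{S_0}|$. In that case, compatibility gives $|\Theta_{S_0}|\le r\sqrt q/(\sqrt n\,\tilde\phi(S_0))$. Minimizing the resulting quadratic in $r$ shows that the bracket is always at least $-2\bar\lambda q/(n\tilde\phi(S_0)^2)$. Because $\bar\lambda^2=4n\log p$, it follows that

$$\frac{L_+}{9}+b|\gamma(\beta)|\le Q+2\kappa q\log p\le\Big(a+\frac M2+o(1)+2\kappa\Big)q\log p,$$

where the last step uses (A.2) and $q\ge1$. On the other hand,

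$$bq(1+K)=(1+o(1))\,(a-1+M+M\kappa)\,q\log p.$$

As $M>2$, both $a+M/2<a-1+M$ and $2<M$ are strict inequalities. Hence, for all $p$ beyond some $p_0(a,A,M)$, whatever the values of $q$ and $\kappa$,

$$\frac{L_+(\beta)}{9}+b\,|\gamma(\beta)|\le b\,q(1+K).\tag{A.3}$$

Dropping the first term proves the theorem. ∎

### A.2 Proof of Theorem 2

We continue on the event (A.2), and may assume $\phi_1>0$. Then $2\le m<p$, since $X$ has a nontrivial kernel. A vector $u$ with $\lfloor m\rfloor$ independent random signs and zeros elsewhere has $\mathbb E\|Xu\|^2\le n\lfloor m\rfloor$. Consequently $\phi_1^2\le m/\lfloor m\rfloor\le2\le m$. A coordinate vector shows that $\phi_2\le1$.

Write $\Theta=u+v$, where $u$ keeps the coordinates of $\Theta$ in $\gamma(\beta)\cup S_0$. By (A.3), $\|u\|_0\le m$. Every entry of $v$ is at most $\delta$ in absolute value, so (A.1) gives $\|v\|\le|v|\le p\delta\le1/\sqrt n$. Thus $\|Xv\|\le1$ and $\|Xu\|\le r+1$. Applying (3.1) to $u$ and adding the contribution of $v$, we obtain

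$$|\Theta|\le\frac{\sqrt m\,(r+2)}{\sqrt n\,\phi_1},\qquad\|\Theta\|\le\frac{r+2}{\sqrt n\,\phi_2}.\tag{A.4}$$

Put $R=\sqrt{m\log p}/\phi_1$, so that $R\ge1$. Inequality (A.3) also gives $L\le9am\log p\le18aR^2$. By the noise bound and (A.4),

$$r^2=2L+2\varepsilon'X\Theta\le36aR^2+2\bar\lambda|\Theta|\le36aR^2+4R(r+2).$$

Therefore $(r-2R)^2\le(36a+12)R^2\le49aR^2$, and so $r+2\le11\sqrt a\,R$. Together with (A.4) and $m\le2q(1+K)$, this proves all three bounds. ∎

## B Compatibility Considerations

Our comparison uses the hypotheses, constants and radii in Section A.2 of RG's supplement. The radii there have the form of those in Theorem 2, with $\phi_1$ and $\phi_2$ replaced by numbers $\bar\phi(m)$ and $\bar c(m)$. These are the infima of the two ratios in (3.1) over vectors with $0<|\gamma(u)|\le m$.

Both ratios are scale invariant. Any nonzero $u$ with $\|u\|_0\le m$ has a multiple satisfying $0<|\gamma(u)|\le m$. Hence

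$$\bar\phi(m)\le\phi_1,\qquad\bar c(m)\le\phi_2,$$

which justifies the implication stated after Theorem 2. The difference can be substantial. Suppose a nonzero vector in the kernel of $X$ attains its largest absolute entry in at most $m$ coordinates. It can be rescaled so that only those coordinates exceed $\delta$, and then $\bar\phi(m)=\bar c(m)=0$. In contrast, $\phi_1$ and $\phi_2$ are positive whenever every set of at most $m$ columns is linearly independent.

One further point concerns $K$. In the version of the supplement we consulted, the first inequality of RG's display (A.20) fails when $\beta_{S_0}=0$, because the triangle inequality gives the coefficient $7/4$ in place of $5/4$. Appendix A does not use that step, and it shows that RG's value of $K$ is nevertheless valid.
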